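# Minimax Limits of Transfer Learning for Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees of ℓ₁-TCL (Wei et al., 2023) for the average causal effect can be improved. A target study of size $n$ and a well-conditioned source study of size $m$ share $d$ bounded covariates, with no restriction on covariate shift. Their nuisance parameters may be dense but differ in at most $s$ coordinates. We assume $d\ge n\log^4 d$, $s\le d^{1/3}$ and $s\log d/n+d/m\le c_0/\log n$.

For a propensity score with a known Lipschitz, strongly increasing link, under strict overlap and bounded outcomes, we attain the error $n^{-1/2}+s\log d/n+d/\sqrt{nm}$. For one fixed piecewise linear link, this is optimal up to a factor $\sqrt{\log d}$ in the last term, provided that term is polynomially small in $n$. With this link, root-$n$ estimation requires order $d^2/\log d$ source samples, even when the two propensity scores are identical.

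For bounded linear outcome regressions with a compatibility condition in each arm, we find the minimax rate up to constants as a function of overlap. Without overlap it is $\min\{1,\ s\sqrt{\log d/n}+\sqrt{sd/m}\}$.

## 1 Introduction

A small observational study with many covariates cannot support dense nuisance models. Transfer learning estimates those models from a larger, related study and uses the small study to correct them. We ask how large the source study must be to give an accurate estimate of the Average Causal Effect (ACE) in the target study.

### 1.1 Motivating question

Wei et al. (2023) call this problem Transfer Causal Learning (TCL). Their method, ℓ₁-TCL, fits a propensity score (PS) or outcome regression (OR) model on the source. It then learns an $s$-sparse correction on the target and plugs the result into a standard ACE estimator. For both models they state the error bound

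$$
s\sqrt{\frac{\log d}{n}}+sd\sqrt{\frac{\log d}{m}},\qquad\text{in the regime } n\gg s^2\log d,\quad m\gg nd^2. \tag{1}
$$

Since order $d$ observations suffice to fit $d$ coefficients, one might expect the factor $d^2$ to be an artifact of the proof. We show that their assumptions force it in the PS model, up to a logarithm. The condition $n\gg s^2\log d$ is forced in the OR model.

### 1.2 Literature

The two-step estimator behind ℓ₁-TCL is due to Bastani (2021). Li et al. (2022) and Tian and Feng (2023) give minimax theory for transferring a sparse target coefficient vector, and He et al. (2024) treat covariate shift. Shirota (2026) obtains minimax rates for borrowing treatment effects under limited overlap, with Sobolev classes and known design density. We know of no earlier lower bound on the source term in (1).

Terms that do not involve $m$ have familiar counterparts. Cai and Guo (2017) obtain $n^{-1/2}+s\log d/n$ and $s\sqrt{\log d/n}$ for sparse and dense linear functionals in regression. Root-$n$ ACE estimation from one sparse nuisance model is due to Athey et al. (2018) and Wang and Shah (2020); see also Liu et al. (2023). Gu (2026) extends the latter method to general propensity classes by adversarial calibration. Our estimators adapt these ideas.

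Lin et al. (2024) exhibit a quadratic barrier for plug-in estimators and break it with the jackknife under smoothness assumptions. The barrier proved here applies to every estimator. It builds on the difficulty of estimating absolute values (Lepski et al., 1999; Cai and Low, 2011).

### 1.3 Contribution

Under the assumptions of Section 2.2, we prove two results.

- **PS model.** The source term in (1) improves to $d/\sqrt{nm}$. For a link with one kink, it cannot fall below a constant times $\min\{d/\sqrt{nm\log d},\,n^{-\eta}\}$, for any fixed $\eta\in(0,1/2)$.
- **OR model.** We determine the minimax rate up to constants, jointly in $n,m,d,s$ and the overlap. Without overlap the source term is $\sqrt{sd/m}$, so sparsity necessarily amplifies the source error.

### 1.4 Notations

Write $L=\log d$, and let $[t]_a$ denote $t$ clipped to $[-a,a]$. The constants $c,C>0$ may change from line to line and depend only on quantities declared fixed. A *sign* is uniform on $\{-1,1\}$ unless stated otherwise. A vector $\xi$ has *proxy* $v$ if $\mathbb E e^{u^\top\xi}\le e^{v\|u\|_2^2/2}$ for all $u$. Terms $o(1)$ vanish as $n\to\infty$, uniformly in the other parameters. If a minimum is not attained, we minimize to within $1/n$.

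## 2 Methodology

### 2.1 Background

The target data $(x_i,z_i,y_i)_{i\le n}$ are independent copies of $(X,Z,Y)$, where $Y=ZY_1+(1-Z)Y_0$. We assume that $(Y_0,Y_1)$ is independent of $Z$ given $X$. The propensity score is $e(x)=\mathbb P(Z=1\mid X=x)$, and the ACE is $\tau=\mathbb EY_1-\mathbb EY_0$. For a class $\mathcal P$ of target and source distributions, the minimax risk is

$$
\mathfrak R(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau-\tau|.
$$

### 2.2 Problem setup

All covariates lie in $[-1,1]^d$, and the two studies are independent. A *source design* is a deterministic sequence with $\sum_{i\le m}x_{i,\mathtt s}x_{i,\mathtt s}^\top\succeq(m/8)I$. The supremum in $\mathfrak R$ includes this design. Throughout, $n$ is large, $s$ is known, and for a small absolute constant $c_0$,

$$
1\le s\le d^{1/3},\qquad d\ge nL^4,\qquad \rho^2:=\frac{sL}{n}+\frac dm\le\frac{c_0}{\log n}. \tag{2}
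$$

**The PS model.** Let $g:\mathbb R\to\mathbb R$ be a known link whose difference quotients lie in $[\gamma,1]$, for a fixed $\gamma>0$. The class $\mathcal P_{\rm PS}(g)$ requires:

- The target and source propensity scores are $g(x^\top\beta_{\mathtt t})$ and $g(x^\top\beta_{\mathtt s})$, with $\|\beta_{\mathtt t}-\beta_{\mathtt s}\|_0\le s$.
- Each score lies in $[1/8,7/8]$ on the covariates of its own study.
- $|Y_0|,|Y_1|\le1$. The outcomes are otherwise arbitrary.

The slope condition corresponds to the strong convexity and Lipschitz assumptions of Wei et al. It covers the sigmoid, extended linearly outside the relevant interval. It also covers

$$
g_0(t)=\tfrac12+\tfrac34t-\tfrac14|t|,\qquad g_0^{-1}(\tfrac12+t)=\tfrac32t+\tfrac12|t|.
$$

**The OR model.** For $\kappa\in[8,\infty]$, the class $\mathcal P_{\rm OR}(\kappa)$ requires $1/\kappa\le e(X)\le1-1/\kappa$, with $e$ otherwise arbitrary. For each arm $z\in\{0,1\}$ it also requires:

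- The source has $m$ outcomes on a source design, with means $x^\top\alpha_{z,\mathtt s}$ and independent errors of proxy 1.
- In the target, $|X^\top\alpha_z|\le1$, and $Y_z-X^\top\alpha_z$ has proxy 1 given $X$.
- The support $S$ of $\alpha_z-\alpha_{z,\mathtt s}$ has size at most $s$, and with probability at least $1-1/n$,

$$
\frac1n\sum_{i:z_i=z}(x_i^\top u)^2\ge\frac{\|u_S\|_1^2}{32s}\quad\text{whenever }\|u_{S^c}\|_1\le3\|u_S\|_1. \tag{3}
$$

The OR theorem of Wei et al. assumes no overlap, which is the case $\kappa=\infty$. We impose compatibility (3) in each arm, where the regressions are fitted, whereas they impose it on the pooled sample. We also take $X^\top\alpha_z$ to be bounded rather than sub-Gaussian.

**An illustrative example.** The following intuition is made rigorous in Appendix B. Let the source consist of $d$ orthogonal $\pm1$ vectors, each repeated $m/d$ times. Each propensity score is then known to within about $\sqrt{d/m}$. Under $g_0$, the corresponding linear index involves an absolute value, so its estimates have a bias of nearly that size.

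A sum of $b$ of these vectors, divided by $\sqrt b$, can again be a $\pm1$ vector. Along it, the biases add up to about $\sqrt{bd/m}$. There are $d/b$ such directions, and the target sample can correct only order $n$ of them. Taking $b\asymp d/n$ gives $d/\sqrt{nm}$.

### 2.3 Proposed method

We describe estimators of $\theta=\mathbb EY_1$. The control mean is estimated symmetrically, and $\hat\tau$ is the difference.

**Rough estimation.** Let $\hat\beta_{\mathtt s}$ solve $\sum_i x_{i,\mathtt s}\{z_{i,\mathtt s}-g(x_{i,\mathtt s}^\top\beta)\}=0$. Let $\bar g$ be $g$ clipped to $[1/8,7/8]$. With $R=C_1\sqrt{d/m}$ for a large constant $C_1$, set

$$
\mathcal F=\{x\mapsto\bar g(x^\top(\hat\beta_{\mathtt s}+\delta+v)):\ \|\delta\|_0\le s,\ \|v\|_2\le R\}.
$$

The dense component $v$ lets the target data correct the source estimation error as well as the sparse difference.

**Bias correction and calibration.** Split the target into three folds of size $\lfloor n/3\rfloor$, with empirical means $P_1,P_2,P_3$. Let $\hat e$ minimize $P_1(Z-f)^2$ over $\mathcal F$, and put $T=ZY/\hat e(X)^2$. For the units of the third fold, choose $\hat\mu_i\in[-64,64]$ to minimize

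$$
J(\mu)=\sup_{h\in\mathcal F-\hat e}\big\{|P_2(Th)-P_3(\mu h)|-P_2h^2-P_3h^2\big\}.
$$

From the third fold, this uses only the covariates. The estimator is

$$
\hat\theta_{\rm PS}=P_2(T\hat e)-P_3\{\hat\mu(Z-\hat e)\}. \tag{4}
$$

### 2.4 Extension to the OR model

Let $\hat\alpha_{\mathtt s}$ be the least squares estimate in the treated source arm. With $\lambda=10\rho/\sqrt s$, let

$$
\hat\Delta\in\arg\min_\delta\ \frac1{2n}\sum_iz_i\{y_i-x_i^\top(\hat\alpha_{\mathtt s}+\delta)\}^2+\lambda\|\delta\|_1.
$$

Given predictions $p_i$ and weights $w_i$, write $b_i=1-z_iw_i$ and

$$
\hat\theta=\Big[\frac1n\sum_i\{p_i+z_iw_i(y_i-p_i)\}\Big]_1. \tag{5}
$$

**Estimator I** is residual balancing (Athey et al., 2018). It takes $p_i=x_i^\top(\hat\alpha_{\mathtt s}+\hat\Delta)$ and chooses $w$ to minimize

$$
B(w)=\sum_iz_iw_i^2+s\rho^2\Big\|\sum_ib_ix_i\Big\|_\infty^2 .
$$

**Estimator II** also learns the dense source error, by recursive ridge regression. Define $A_i=(mI+\sum_{j<i}z_jx_jx_j^\top)^{-1}$ and

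$$
p_i(\delta)=x_i^\top A_i\Big\{m(\hat\alpha_{\mathtt s}+\delta)+\sum_{j<i}z_jx_jy_j\Big\},\qquad t_i(u)=mx_i^\top A_iu,\qquad\phi_i(u)=[t_i(u)]_1.
$$

Let $\check\Delta$ minimize $\sum_iz_i\{y_i-p_i(\delta)\}^2$ subject to $\|\delta\|_0\le s$ and $\|\delta-\hat\Delta\|_1\le d$. Set $\check\Delta=0$ if this is infeasible. The predictions are $p_i=[p_i(\check\Delta)]_3$.

To define the weights, let $f_i$ be the $(d+i)$-th basis vector of $\mathbb R^{d+n}$, and let

$$
v_i=\big(\sqrt mA_ix_i;\ (z_jx_j^\top A_ix_i)_{j<i};\ 0,\dots,0\big)\in\mathbb R^{d+n}.
$$

Put $\mathcal U=\{u:\|u\|_0\le2s,\ \|u\|_1\le2d\}$ and $\mathcal U^*=\{u\in\mathcal U:\sum_iz_it_i(u)^2\le C_2sL\}$, for a large constant $C_2$. The weights minimize

$$
B'(w)=\Big\|\sum_i(b_iv_i+z_iw_if_i)\Big\|_2+\sup_{u\in\mathcal U^*}D_w(u),\qquad D_w(u)=\Big|\sum_ib_i\phi_i(u)\Big|+\sum_i|b_i|\phi_i(u)^2.
$$

In both estimators, the weights depend only on $(x_i,z_i)_{i\le n}$.

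## 3 Theoretical Analysis

**Main theoretical results.** We begin with the PS model.

**Theorem 1.** Assume (2).

(a) For every link with difference quotients in $[\gamma,1]$, the estimator based on (4) satisfies, uniformly over $\mathcal P_{\rm PS}(g)$,

$$
\mathbb E|\hat\tau-\tau|\le C_\gamma\Big(\frac1{\sqrt n}+\frac{s\log d}{n}+\frac d{\sqrt{nm}}\Big).
$$

(b) Fix $\eta\in(0,1/2)$. For $n\ge n_0(\eta)$,

$$
\mathfrak R(\mathcal P_{\rm PS}(g_0))\ge c_\eta\Big(\frac1{\sqrt n}+\frac{s\log d}{n}+\min\Big\{\frac d{\sqrt{nm\log d}},\ n^{-\eta}\Big\}\Big).
$$

This remains true if compatibility is also imposed on the pooled target design. The first and last terms remain when $\beta_{\mathtt t}=\beta_{\mathtt s}$ is known.

**Interpretations.** Suppose $s\log d\le\sqrt n$. Then $m\ge d^2$ suffices for error $O(n^{-1/2})$, while for $g_0$ that error is impossible when $m=o(d^2/\log d)$. The factor $n$ can therefore be removed from the condition $m\gg nd^2$, but the exponent of $d$ cannot be lowered.

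The lower bound uses both the kink and strong covariate shift. The assumptions of Wei et al. allow both. We claim no such barrier for the sigmoid link.

**Additional results for the OR model.**

**Theorem 2.** Assume (2), let $\kappa\in[8,\infty]$, and put $\omega=\sqrt{\kappa s\log d/n}$. Up to absolute constants,

$$
\mathfrak R(\mathcal P_{\rm OR}(\kappa))\asymp\min\Big\{1,\ \sqrt s\,\rho,\ \sqrt{\frac\kappa n}+\omega\min(\rho,\omega)\Big\}.
$$

Estimator I attains this rate when $\rho\le\omega$. Otherwise, one of Estimators I and II attains it. In particular,

$$
\mathfrak R(\mathcal P_{\rm OR}(\infty))\asymp\min\Big\{1,\ s\sqrt{\frac{\log d}{n}}+\sqrt{\frac{sd}{m}}\Big\},
$$

and this rate is attained by Estimator I with $w=0$.

Without overlap, the first term of (1) is thus sharp. Within (2), consistency holds exactly when $n\gg s^2\log d$ and $m\gg sd$.

At $\kappa=8$, which is the overlap assumed in Theorem 1, the rate is $n^{-1/2}+s\log d/n$ throughout (2). In general, a finite source raises the second-order term from $\sqrt\kappa\,s\log d/n$ to at most $\kappa s\log d/n$.

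**Remark.** With $w=0$, Estimator I is ℓ₁-TCL with a different penalty and one correction. The TLOR estimator of Wei et al. averages each fitted regression over its own arm, so its population value is $\mathbb E[Y\mid Z=1]-\mathbb E[Y\mid Z=0]$. Formula (5) averages over all units.

*Table 1: Source terms and locations of the proofs.*

| Model | Wei et al. | Upper bound | Lower bound | Proof |
|---|---|---|---|---|
| PS, link $g_0$ | $sd\sqrt{L/m}$ | $d/\sqrt{nm}$ | $\min\{d/\sqrt{nmL},\,n^{-\eta}\}$ | Appendix B |
| OR, $\kappa=\infty$ | $sd\sqrt{L/m}$ | $\sqrt{sd/m}$ | $\min\{\sqrt{sd/m},\,1\}$ | Appendix C |

## 4 Conclusion and Discussion

In the regime (2), the two nuisance models can need very different amounts of source data. Under the same strict overlap, order $d\log n$ source samples suffice for a linear outcome model. A propensity model with a Lipschitz link can need nearly $d^2$.

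Two questions remain. Theorem 1 leaves a factor $\sqrt{\log d}$ open, and its lower bound is capped at $n^{-\eta}$. Also, estimator (4) and Estimator II search over sparse supports, and we do not know whether their rates are attainable in polynomial time.

## Appendix A. Tools for the Lower Bounds

**Two priors.** Suppose two priors put mass at least $0.9$ on $\mathcal P\cap\{\tau\ge t\}$ and $\mathcal P\cap\{\tau\le-t\}$, respectively. If their data distributions have total variation (TV) distance at most $1/2$, then $\mathfrak R(\mathcal P)\ge t/10$. This follows by using the sign of $\hat\tau$ as a test. Below, $\pm$ indexes the two priors. All control outcomes are zero, as are all source outcomes in the PS model.

**The source design.** Let $H_4=\mathbf 1\mathbf 1^\top-2I_4$. For $b$ a power of 4, let $H_b$ be the Kronecker power of $H_4$ of order $b$. It is a symmetric $\pm1$ matrix with

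$$
H_b^2=bI,\qquad H_b\mathbf 1=\sqrt b\,\mathbf 1. \tag{6}
$$

Let $d'$ be the power of 4 in $(d/4,d]$. Split the coordinates into at most four groups of size at most $d'$, the first of size exactly $d'$. For each group, take as many columns of $H_{d'}$ as the group has coordinates, and pad the resulting rows with zeros.

Repeat each row $N=\lfloor m/(4d')\rfloor$ times, and give any remaining units zero covariates. The Gram matrix is $m'I$ with $m/8\le m'\le m/4$. All lower bounds use this design.

**Random sign matrices.** Let $M$ have $k$ rows of independent signs. For a subset of the unit sphere with Gaussian width $w$, Liaw et al. (2017) show that $\sup_u|\|Mu\|_2-\sqrt k|\le C(w+t)$ with probability at least $1-2e^{-t^2}$.

Unit vectors in the cone of (3) satisfy $\|u\|_1\le4\sqrt s$, so for them $w\le C\sqrt{sL}$. Hence, if $k\ge C_3sL$, then with probability $1-O(d^{-2})$,

$$
\|Mu\|_2^2\ge k\|u_S\|_1^2/(4s)\quad\text{for all }|S|\le s\text{ and }\|u_{S^c}\|_1\le3\|u_S\|_1. \tag{7}
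$$

**Hidden supports.** Let $p=\lfloor d/2\rfloor$, and let $S$ be a uniform $s$-subset of $\{1,\dots,p\}$. We use the following form of the usual second-moment argument (see Ingster et al., 2010).

**Lemma 1.** Let $V_1,\dots,V_p,W$ be independent. For each $S$, let $\Lambda_S$ be a real function of $(V_S,W)$ with $\mathbb E[\Lambda_S\mid W]=1$ and

$$
\mathbb E\big(\mathbb E[\Lambda_S\mid V_U,W]\big)^2\le d^{|U|/6}\quad\text{for all }U\subseteq S. \tag{8}
$$

Then the average $\bar\Lambda$ over $S$ satisfies $\mathbb E(\bar\Lambda-1)^2=o(1)$.

*Proof.* Put $U=S\cap S'$. Conditioning on $(V_U,W)$ and applying Cauchy–Schwarz gives $\mathbb E\Lambda_S\Lambda_{S'}\le d^{|U|/6}$. For independent uniform $S,S'$, we have $\mathbb P(|U|\ge j)\le(s^2/p)^j$. Therefore $\mathbb E\bar\Lambda^2\le1+\sum_{j\ge1}(s^2d^{1/6}/p)^j=1+o(1)$. ∎

In applications, $\Lambda_S$ is a product over independent rows, so the left side of (8) factorizes. We call each factor the *moment* of that row.

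The lemma permits negative values. We may therefore replace each unit's law by a signed measure within $O(n^{-9})$ in variation norm. This changes the $n$-fold product by $o(1)$.

## Appendix B. Minimax Bounds for the PS Model

### B.1 Guarantee for the transferred class

The next lemma bounds an offset complexity in the sense of Liang et al. (2015). Put $r_n=sL/n+d/\sqrt{nm}$.

**Lemma 2.** Fix $a\in(0,1]$. Take at most $n$ points $x_i\in[-1,1]^d$, 1-Lipschitz functions $\psi_i$ on $[1/8,7/8]$, and independent signs $\epsilon_i$. Then

$$
\mathbb E\sup_{f\in\mathcal F}\sum_i\{\epsilon_i\psi_i(f(x_i))-a\psi_i(f(x_i))^2\}\le C_{a,\gamma}\,nr_n.
$$

### B.2 Proofs

**Proof of Lemma 2.** We have $|x_i^\top v|\le C\sqrt d$, and $\bar g$ varies only on an interval of length at most $1/\gamma$. So there is an interval $I_i$ of length $C\sqrt d$ such that $f(x_i)=1/8$ whenever $x_i^\top\delta$ is to its left, and $f(x_i)=7/8$ whenever it is to its right.

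Put a grid of mesh at most $1/d$ on each $I_i$. Apply Sauer's lemma on each of the $\binom ds$ supports. It shows that the comparisons of all $x_i^\top\delta$ with all grid points take at most $e^{CsL}$ patterns.

Keep one $\delta$ per pattern. This changes each $\psi_i(f(x_i))$ by at most $1/d$, uniformly in $v$. It therefore costs an additive constant if we replace $a$ by $a/2$.

By Jensen's inequality, we may next replace the signs by $\sqrt{\pi/2}$ times a standard Gaussian vector $\Gamma$. For each retained $\delta$, let $\mathcal T_\delta$ be the set of vectors $a\sqrt{2/\pi}\,(\psi_i(f(x_i)))_i$ as $v$ varies. It remains to bound $\frac\pi{2a}\mathbb E\max_\delta\Xi_\delta$, where

$$
\Xi_\delta=\sup_{t\in\mathcal T_\delta}\big(\Gamma^\top t-\|t\|_2^2/2\big).
$$

The McMullen–Vitale inequality (Vitale, 1996), valid for any bounded set, states that $\log\mathbb Ee^{\Xi_\delta}\le\mathbb E\sup_{t\in\mathcal T_\delta}\Gamma^\top t$. By Sudakov–Fernique, the right side is at most $R\,\mathbb E\|\sum_i\Gamma_ix_i\|_2\le R\sqrt{nd}$. Hence

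$$
\mathbb E\max_\delta\Xi_\delta\le\log\sum_\delta\mathbb Ee^{\Xi_\delta}\le CsL+R\sqrt{nd}\le Cnr_n.\qquad∎
$$

**Proof of Theorem 1(a).** Let $\Pi$ project onto the column space of the source design. The score equation and the slope bound give

$$
\gamma\sqrt{m/8}\,\|\hat\beta_{\mathtt s}-\beta_{\mathtt s}\|_2\le\|\Pi(z_{\mathtt s}-\mathbb Ez_{\mathtt s})\|_2.
$$

By Hoeffding's inequality and a net, the right side is at most $C\sqrt d$ with probability at least $1-e^{-d}$. On that event $e\in\mathcal F$. Since (4) is bounded, we may condition on such a source sample. Write $P$ for the target expectation.

*Step 1: the error of $\hat e$.* In this step, $h$ ranges over $\mathcal F-e$. The least squares inequality gives

$$
P_1(\hat e-e)^2\le\sup_hP_1\{4(Z-e)h-h^2\}.
$$

Symmetrize with a conditionally independent copy $Z'$, and apply Lemma 2 to $(Z_i-Z_i')h(x_i)$. The expectation of the right side is at most $Cr_n$.

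Symmetrization with an independent sample also gives

$$
\mathbb E\sup_h(Ph^2-2P_1h^2)\le\mathbb E\sup_hP_1(3\epsilon h^2-h^2)\le Cr_n.
$$

The last step uses $h^2\ge h^4$ and Lemma 2 for $h^2/2$. Together, these bounds show that $\mathbb EP(\hat e-e)^2\le Cr_n$.

*Step 2: calibration.* The vector $(T_i)$ on the third fold is feasible, so $J(\hat\mu)\le J((T_i))$. At this vector, the expression inside the absolute value is $(P_2-P_3)(Th)$.

The supremum for each of its two signs is nonnegative, because $h=0$ is allowed. Randomly swapping paired units of the two folds gives

$$
\mathbb EJ(\hat\mu)\le4\,\mathbb E\sup_{h\in\mathcal F-\hat e}P_2(\epsilon Th-h^2)\le Cr_n,
$$

by Lemma 2 for $Th/64$.

*Step 3: decomposition.* Now let $h=e-\hat e$. We have $\theta=P(T\hat e^2/e)$ and $\hat e^2/e=\hat e-h+h^2/e$. Hence

$$
\hat\theta_{\rm PS}-\theta=(P_2-P)\{T(\hat e-h)\}-P_3\{\hat\mu(Z-e)\}+\{P_2(Th)-P_3(\hat\mu h)\}-P(Th^2/e).
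$$

The first two terms are averages of conditionally independent, bounded, centered variables. Each has mean absolute value $O(n^{-1/2})$. In absolute value, the third is at most $J(\hat\mu)+P_2h^2+P_3h^2$, and the fourth is at most $CPh^2$. Steps 1 and 2 complete the proof. ∎

**Proof of Theorem 1(b).** We prove the three terms separately. For $n^{-1/2}$, take $\beta_{\mathtt t}=\beta_{\mathtt s}=0$ and $Y_1\in\{-1,1\}$ with mean $\pm c/\sqrt n$. Compatibility is vacuous whenever $\beta_{\mathtt t}=\beta_{\mathtt s}$.

***The sparse term.*** Let $X=(V,1)$, where $V$ consists of $d-1$ independent signs. Take

$$
\beta_{\mathtt s}=(0,-1/4),\qquad\beta_{\mathtt t}=\beta_{\mathtt s}+a\mathbf 1_S,\qquad a=c\sqrt{L/n}.
$$

Put $\Theta=a\sum_{j\in S}V_j$, and replace $V$ by zero when $|\Theta|>1/8$. By (2) and Hoeffding's inequality, this has probability at most $n^{-10}$. Then $e=1/4+\Theta$. Compatibility follows from (7), since multiplying rows by signs preserves the Gram matrix.

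Let $Y_1\in\{-1,1\}$ have conditional mean $\pm\Theta/e$. By symmetry of $\Theta$,

$$
\mp\tau=\mathbb E\frac{\Theta^2}{1/16-\Theta^2}\ge8sa^2.
$$

Ignoring the truncation as in Appendix A, a unit's density relative to the case $a=0$ is $1+\Theta\,\Omega$. Here $\Omega=-4/3$ if $Z=0$, and $\Omega=4(1\pm Y)$ if $Z=1$.

Let $W$ collect the treatments and outcomes. Each row has moment $1+a^2|U|\,\mathbb E\Omega^2\le1+10a^2|U|$. So (8) holds for small $c$, and both mixtures are within $o(1)$ of the same law. This gives the term $sL/n$.

***The source term.*** Let $r$ be the least even integer with $r\ge4/\eta$. Let $k$ be the least power of 4 with $k\ge300r2^rn$, and put $b=d'/k$. Constants may now depend on $r$. By (2), $b\asymp d/n\ge L^4$.

Index the rows of $H_{d'}=H_k\otimes H_b$ as $h_{lj}$, with $l\le k$ and $j\le b$. We call $l$ a *block*. By (6),

$$
u_l=b^{-1/2}\sum_jh_{lj}\in\{-1,1\}^{d'}.
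$$

We pad these vectors with zeros to length $d$.

*Step 1: signs that the source cannot detect.* Let $K$ be the least even integer with $K\ge4L$. Lemma 1 of Cai and Low (2011) gives symmetric probability measures $\nu_1,\nu_{-1}$ on $[-1,1]$ whose moments agree up to order $K$, and which satisfy

$$
\int|t|\,d\nu_1-\int|t|\,d\nu_{-1}=2E_K,\qquad E_K\asymp1/K.
$$

Set

$$
A=\min\Big\{\frac16\sqrt{\frac KN},\ \frac{2n^{-\eta}}{\sqrt bE_K}\Big\},\qquad\delta=\frac{A\sqrt bE_K}2\asymp\min\Big\{\frac d{\sqrt{nmL}},\ n^{-\eta}\Big\}.
$$

Then $\delta\le n^{-\eta}$ and $A\le C\delta/L$. We may assume $\delta\ge1/n$, since otherwise the term $n^{-1/2}$ dominates.

Draw independent signs $\sigma_l$, and then independent $t_{lj}\sim\nu_{\sigma_l}$. Define $\beta=\beta_{\mathtt s}=\beta_{\mathtt t}$, supported on the first $d'$ coordinates, by

$$
g_0(h_{lj}^\top\beta)=\tfrac12+At_{lj}.
$$

Code the $N$ source treatments at $h_{lj}$ as $y_1,\dots,y_N\in\{-1,1\}$. Their density relative to the uniform law is $\prod_i(1+2At_{lj}y_i)$. By orthogonality of monomials, the mixtures under $\nu_1$ and $\nu_{-1}$ have squared $L^2$ distance at most

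$$
4\sum_{q>K}\binom Nq(2A)^{2q}\le4\sum_{q>K}(\mathrm e/9)^q\le4d^{-4}. \tag{9}
$$

Their TV distance is therefore at most $d^{-2}$.

On the other hand, $h_{lj}^\top\beta=A(3t_{lj}+|t_{lj}|)/2$. By Hoeffding's inequality, with prior probability $1-o(1)$,

$$
\max_l|u_l^\top\beta-c^*-\delta\sigma_l|\le3A\sqrt L=o(\delta), \tag{10}
$$

where $c^*$ is deterministic and does not depend on $l$.

*Step 2: the target population.* Each unit draws blocks $l_1,\dots,l_r$ independently and uniformly. Set

$$
X=\frac1r\sum_{j=1}^r(-1)^ju_{l_j},\qquad\chi=\prod_{j=1}^r\sigma_{l_j}.
$$

The $u_l$ are linearly independent, so $X$ determines each block's multiplicity modulo 2. Thus $\chi$ is a function of $X$.

On (10), the alternating signs cancel $c^*$, and $|e(X)-1/2|\le2\delta$. For prior draws that violate (10), clip $e$ to this range. Let $Y_1\in\{-1,1\}$ have conditional mean $\pm\chi/(8e(X))$.

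*Step 3: separation.* Put $I=(\delta/r)\sum_j(-1)^j\sigma_{l_j}$. On (10), uniformly over units,

$$
1/e(X)=2-3I+|I|+o(\delta).
$$

With prior probability $1-o(1)$, the mean $\bar\sigma$ of the $\sigma_l$ satisfies $|\bar\sigma|\le n^{-1/3}$. Then $\mathbb E_X\chi=\bar\sigma^r=o(\delta)$. Also, $(\sigma_{l_j})_{j\le r}$ is within $o(1)$ in TV of $r$ independent signs.

For independent signs, $\mathbb E\chi I=0$. To compute $\mathbb E\chi|I|$, average first over two of the signs. For even $t$ we have $(|t+2|-2|t|+|t-2|)/4=1\{t=0\}$, which gives

$$
\mathbb E\chi|I|=-c_r\delta,\qquad c_r=\frac{2^{2-r}}r\binom{r-2}{r/2-1}>0.
$$

Consequently $\tau=\pm\frac18\mathbb E_X[\chi/e]=\mp(c_r/8+o(1))\delta$.

*Step 4: indistinguishability.* Put $\pi=4\delta$. Each unit can be generated as follows.

- With probability $\pi$ it is *exposed*. Then $Z$ has mean $1/2+(e-1/2)/\pi$, and $Y$ is a uniform sign if $Z=1$.
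- Otherwise $Z$ has mean $1/2$, and $Y\in\{-1,1\}$ has mean $\pm\chi/\{4(1-\pi)\}$ if $Z=1$.

This reproduces $\mathbb E[Z\mid X]=e$ and $\mathbb E[ZY\mid X]=\pm\chi/8$, and hence the law of the unit.

Reveal each unit's blocks and whether it is exposed. Let $\mathcal W$ be the set of blocks used by exposed units, and reveal $\sigma_l$ and all $t_{lj}$ for $l\in\mathcal W$. The exposed units then carry no information about the hypothesis.

For $l\notin\mathcal W$, the $t_{lj}$ affect only the source data. By (9), at a TV cost of at most $1/d$ under each prior, we may replace those data by draws independent of $\sigma_l$.

Give each unexposed unit its vector of block multiplicities modulo 2, restricted to $\mathcal W^c$. If these vectors are linearly independent over $\mathbb F_2$, the corresponding values of $\chi$ are conditionally independent uniform signs. The two hypotheses then give exactly the same conditional law.

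It remains to bound the probability of linear dependence, which we do by a first-moment count as in Calkin (1997). Since $\mathbb E|\mathcal W|\le r\pi n\le\pi k$, we have $|\mathcal W|\le\sqrt\pi\,k$ with probability $1-o(1)$. Condition on the exposure indicators and on such a $\mathcal W$.

Let $\varphi_l=1$ on $\mathcal W$, and let the other $\varphi_l$ be independent signs. The vectors of $j$ given unexposed units sum to zero with probability

$$
\mathbb E\Big(\frac1k\sum_l\varphi_l\Big)^{rj}\le\Big(\sqrt\pi+\sqrt{rj/k}\Big)^{rj},
$$

by Khintchine's inequality. Now use $\binom nj\le(\mathrm en/j)^j$ and $(rj/k)^{r/2}\le rj/k$. The probability of dependence is at most

$$
\sum_{j\ge1}\Big\{\mathrm e\,2^r\Big(n\pi^{r/2}+\frac{rn}k\Big)\Big\}^j\le\frac1{99}+o(1),
$$

because $n\pi^{r/2}\le2^r/n$. The two data distributions are therefore within $1/2$ in TV, and Step 3 gives $\mathfrak R\ge c\delta$. ∎

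## Appendix C. Minimax Rate for the OR Model

We work in the treated arm and write

$$
\Delta=\alpha-\alpha_{\mathtt s},\qquad\zeta=\hat\alpha_{\mathtt s}-\alpha_{\mathtt s},\qquad\mu_i=x_i^\top\alpha,\qquad\varepsilon_i=z_i(y_i-\mu_i).
$$

Given $(x_i,z_i)_{i\le n}$, the vector $\xi=(\sqrt m\,\zeta;\varepsilon_1,\dots,\varepsilon_n)$ has proxy 8.

### C.1 Guarantees for the bias correction

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-2/n$ such that $\mathbb E[\|\hat\Delta-\Delta\|_1^2\,1_{\mathcal E}]\le Cs\rho^2$.

**Lemma 4.** For all $i$ and $\delta$, we have $\|v_i\|_2^2\le d/m$ and

$$
p_i(\delta)=\mu_i+t_i(\delta-\Delta)+v_i^\top\xi.
$$

With probability at least $1-C/n$, both $\max_i|v_i^\top\xi|\le1$ and $\check\Delta-\Delta\in\mathcal U^*$ hold.

### C.2 Proofs

**Proof of Lemma 3.** Let $\mathcal E$ be the event that (3) holds and $\|n^{-1}\sum_ix_i\varepsilon_i\|_\infty\le\lambda/4$. Since $\lambda\ge10\sqrt{L/n}$, it has the stated probability.

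Write $u=\hat\Delta-\Delta$ and $\|u\|_n^2=n^{-1}\sum_iz_i(x_i^\top u)^2$. On $\mathcal E$, the optimality condition gives

$$
\|u\|_n^2+\tfrac34\lambda\|u_{S^c}\|_1\le\|\zeta\|_n\|u\|_n+\tfrac54\lambda\|u_S\|_1.
$$

If $\|u_{S^c}\|_1>3\|u_S\|_1$, this implies $\lambda\|u\|_1\le\|\zeta\|_n^2$. Otherwise, (3) gives $\|u\|_1\le C\sqrt s\|u\|_n$ and $\|u\|_n\le\|\zeta\|_n+C\rho$. In both cases,

$$
\|u\|_1\le C\sqrt s\,(\rho+\|\zeta\|_n^2/\rho).
$$

Each $x_i^\top\zeta$ has proxy $8d/m$, so $\mathbb E\|\zeta\|_n^4\le C\rho^4$ by Jensen's inequality. ∎

**Proof of Lemma 4.** The identity follows by substituting $\hat\alpha_{\mathtt s}=\alpha-\Delta+\zeta$. For $j\le i$,

$$
v_i^\top v_j=x_i^\top A_i\Big(mI+\sum_{l<j}z_lx_lx_l^\top\Big)A_jx_j=x_i^\top A_ix_j.
$$

In particular, $\|v_i\|_2^2\le d/m$. By (2), $\mathbb P(\max_i|v_i^\top\xi|>1)\le2n\exp\{-m/(16d)\}\le1/n$.

For treated $j<i$, we also have $v_i^\top f_j=x_i^\top A_ix_j$ and $v_j^\top f_i=0$. So the vectors $f_i-v_i$ of treated units are orthogonal, with squared norms at most 2. This is the classical orthogonality of recursive residuals. It follows that the residual vector

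$$
(y_i-p_i(\Delta))_{z_i=1}=\big((f_i-v_i)^\top\xi\big)_{z_i=1}
$$

has conditional proxy 16.

By Lemma 3 and Markov's inequality, $\Delta$ is feasible for $\check\Delta$ with probability at least $1-C/n$. In that case $u=\check\Delta-\Delta\in\mathcal U$.

The vector $(t_i(u))_{z_i=1}$ lies in one of $\binom d{2s}$ subspaces of dimension at most $2s$. By the least squares inequality, its norm is at most twice the largest norm of a projection of the residual vector onto these subspaces. A net and a union bound give $\sum_iz_it_i(u)^2\le C_2sL$, except with probability $1/n$. ∎

**Proof of Theorem 2, upper bound.** Let $\bar\mu=n^{-1}\sum_i\mu_i$, so that $\mathbb E|\bar\mu-\theta|\le n^{-1/2}$. The final clipping in (5) cannot increase the error, and it makes events of probability $C/n$ negligible. Before that clipping,

$$
n(\hat\theta-\bar\mu)=\sum_i\{b_i(p_i-\mu_i)+z_iw_i\varepsilon_i\}. \tag{11}
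$$

For finite $\kappa$, we compare with the weights $w_i^*=1/e(x_i)$. Given the covariates, the corresponding $b_i$ are independent and centered, with $\mathbb Eb_i^2\le\kappa$ and $|b_i|\le\kappa$.

*Estimator I.* Here $p_i-\mu_i=x_i^\top(\hat\Delta-\Delta+\zeta)$. Use Hölder's inequality and Lemma 3 for $\hat\Delta-\Delta$, and conditional variances for $\zeta$ and $\varepsilon$. Since $\|v\|_2^2/m\le s\rho^2\|v\|_\infty^2$ for every $v\in\mathbb R^d$, the expected absolute value of (11) on $\mathcal E$ is at most $C\{\mathbb EB(w)\}^{1/2}$.

We have $B(0)\le n^2s\rho^2$. At $w^*$, symmetrization and the sub-Gaussian maximal inequality give $\mathbb E\|\sum_ib_ix_i\|_\infty^2\le CLn\kappa$. Hence $\mathbb EB(w^*)\le n\kappa+Cn^2\rho^2\omega^2$. The risk is therefore at most

$$
C\min\{1,\ \sqrt s\rho,\ \sqrt{\kappa/n}+\rho\omega\}.
$$

*Estimator II.* Work on the event of Lemma 4, with $u=\check\Delta-\Delta$. If $|t_i(u)|\le1$, no clipping occurs in $p_i$. Otherwise $\phi_i(u)^2=1$. In both cases,

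$$
|p_i-\mu_i-v_i^\top\xi-\phi_i(u)|\le6\phi_i(u)^2.
$$

The expected absolute value of (11) on this event is therefore at most $C\,\mathbb EB'(w)\le C\,\mathbb EB'(w^*)$.

Condition on the covariates. Then $v_i$, and $\phi_i=\phi_i(u)$ for fixed $u$, depend only on $z_1,\dots,z_{i-1}$. By martingale orthogonality, the first term of $B'(w^*)$ has mean at most $2\sqrt{n\kappa}$.

Conditionally on the past,

$$
\mathbb E\exp(\pm b_i\phi_i/\kappa)\le\exp(\phi_i^2/\kappa),\qquad\mathbb E\exp(-z_i\phi_i^2)\le\exp\{-\phi_i^2/(2\kappa)\}.
$$

So for any $h>0$, with probability at least $1-3\exp(-h)$,

$$
\Big|\sum_ib_i\phi_i\Big|\le\sum_i\phi_i^2+\kappa h,\qquad\sum_i\phi_i^2\le2\kappa\Big(\sum_iz_i\phi_i^2+h\Big).
$$

Since $|b_i|\le1+\kappa z_i$, these imply $D_{w^*}(u)\le5\kappa(\sum_iz_i\phi_i^2+h)$.

The deterministic set $\mathcal U$ has a Euclidean $d^{-2}$-net of size $\exp(CsL)$. As $\|mA_ix_i\|_2\le\sqrt d$, passing to the net changes each $\phi_i$ by at most $1/n$. A union bound and integration over $h$ give $\mathbb E\sup_{\mathcal U^*}D_{w^*}\le C\kappa sL$. The risk is therefore at most $C(\sqrt{\kappa/n}+\omega^2)$. ∎

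**Proof of Theorem 2, lower bound.** For $8\le\kappa\le n/L$, we prove

$$
\mathfrak R\ge c\min\{1,\sqrt s\rho,\sqrt{\kappa/n}\}\qquad\text{and}\qquad\mathfrak R\ge c\min\{1,\rho\omega,\omega^2\}. \tag{12}
$$

These imply the theorem in that range. At $\kappa=n/L$, the second bound is $c\min\{1,\sqrt s\rho\}$. Larger $\kappa$ then follow by inclusion of the classes.

*Step 1: recurring profiles.* Let $k=\lceil C_3sL\rceil$. Draw a $k\times d$ sign matrix $M=[M_1,M_2]$, where $M_1$ has $p$ columns. With probability $1-o(1)$, (7) holds and $M_2M_2^\top\succeq(d/4)I$. The latter follows from the same deviation inequality applied to $M_2^\top$.

Let $\Delta=\pm a\mathbf 1_S$, with $a\le c\rho/\sqrt s$. In the rest of the proof, $c$ is one small fixed constant.

With probability $1/2$, a target unit is a *profile unit*. Its covariate is a uniformly chosen row of $M$ times an independent sign. Its treatment is a fair coin, and its outcome noise is standard normal. Profile units contribute zero to $\tau$. All other units will have covariates supported on the first $p$ coordinates.

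By (2) and Chernoff's inequality, with probability at least $1-1/n$, every row occurs between $n/(8k)$ and $n/k$ times in each arm. Then (7) implies (3).

Take standard normal source noise in the treated arm, and put $\sigma^2=\max\{k/n,d/m\}\ge\rho^2/2$. There are two cases.

- If $\sigma^2=k/n$, take $\alpha_{\mathtt s}=0$. The source is uninformative. The sign-corrected treated average at row $l$ is normal, with mean $(M\Delta)_l$ and variance at least $\sigma^2$. By (2), $\|M\Delta\|_\infty\le1$ with probability $1-o(1)$.
- Otherwise, take $\alpha_{\mathtt s}=(0,\,-M_2^\top(M_2M_2^\top)^{-1}M\Delta)$. Then $M\alpha=0$, so profile outcomes are pure noise. Given $M$, a sufficient source statistic is $-[0,M_2]\hat\alpha_{\mathtt s}$. It is normal, with mean $M\Delta$ and covariance $M_2M_2^\top/m'\succeq\sigma^2I$.

In either case, outside an event of probability $o(1)$, the source and profile data can be simulated from $M$ and

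$$
W_0=M\Delta+N(0,\sigma^2I_k).
$$

As the reference law in Lemma 1, make $W_0$ independent of $M$ while keeping its marginal law. That marginal depends on neither $S$ nor the sign of $\Delta$.

Fix $U\subseteq S$ and a row $l$, and put $j=|U|$. Let $\Theta=\pm a\sum_{q\in U}M_{lq}$, let $\Theta'$ be an independent copy, and let $f$ be the density of $W_{0l}-\Theta$. The moment of this row is

$$
\mathbb E\int\frac{f(t-\Theta)^2}{\mathbb E_{\Theta'}f(t-\Theta')}\,dt\le\mathbb E\int\frac{f(t-\Theta)^2}{f(t-\Theta')}\,dt\le\mathbb E\exp\frac{(\Theta-\Theta')^2}{\sigma^2}\le\exp\frac{4ja^2}{\sigma^2}.
$$

The first step is Jensen's inequality. The second is data processing for $\chi^2$ divergence, since $f$ is a convolution with $N(0,\sigma^2)$. The third uses that $\Theta-\Theta'$ has proxy $2ja^2\le\sigma^2/4$.

The $k$ rows thus contribute at most $\exp(16C_3c^2Lj)\le d^{j/12}$ to (8).

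*Step 2: the first bound in (12).* Take $a=c\rho/\sqrt s$. Give every non-profile unit the covariate $(t\mathbf 1_p,0)$, treatment probability $1/\kappa$, and standard normal noise. Choose $t\in(0,1]$ so that

$$
ast=c\min\{1,\sqrt s\rho,\sqrt{\kappa/n}\}.
$$

Then $\tau=\pm ast/2$. The data of these units do not depend on $S$. Their Kullback–Leibler divergence between the two signs is $n(ast)^2/\kappa\le c^2$. Lemma 1 for $(M,W_0)$, together with Pinsker's inequality, bounds the total TV distance by $c+o(1)$.

*Step 3: the second bound in (12).* Set

$$
t=c\sqrt{\kappa L/n}\le c,\qquad a=\min\{c\rho/\sqrt s,\ t,\ 1/(st)\}.
$$

Then $ast=\min\{c^2\rho\omega,\,c^2\omega^2,\,1\}$.

A non-profile unit has $X=(\tfrac12(V-t\mathbf 1_p),0)$, with $V\in\{-1,1\}^p$. It is of one of two kinds.

- *Plain*, with probability $1/2-1/\kappa$. Here $V$ is uniform, and the treatment probability is $1/(\kappa-2)$.
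- *Tilted*, with probability $1/\kappa$. Here $V$ has density $q_S=\prod_{l\in S}(1+2tV_l)$ relative to the uniform law, and the treatment probability is $1/2$.

The propensity score is a weighted average of treatment probabilities in $[1/\kappa,1/2]$, so overlap holds.

Given $X$, and independently of the kind and the treatment, let $Y_1\in\{-1,1\}$ have mean $X^\top\alpha=\mu_S$, where

$$
\mu_U=\pm\frac a2\sum_{l\in U}(V_l-t).
$$

If $|\mu_S|>1$, replace $X$ by zero. For either kind this has probability at most $2\exp\{-1/(2sa^2)\}\le n^{-10}$, so we ignore it in the likelihood as in Appendix A. The mean of $\mu_S$ is $\mp ast/2$ for plain units and $\pm ast/2$ for tilted units. Hence

$$
\mp\tau=\frac{ast}2\Big(\frac12-\frac2\kappa\Big)+O(n^{-9})\ge\frac{ast}9.
$$

Reveal which units are profile units, and reveal the kind of every non-profile control. Condition on these labels and on all treatments; their joint law does not depend on the parameters.

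Plain controls are uninformative. With probability $1-o(1)$, there are at most $2n/\kappa$ other non-profile units. A tilted control has density $q_S$ and moment $Q:=\mathbb Eq_U^2=(1+4t^2)^j$.

A treated non-profile unit is equally likely to be of either kind. Its density relative to uniform $(V,Y)$ is $\frac12(1+q_S)(1+Y\mu_S)$. Given $(V_U,Y)$, this has conditional mean

$$
\frac{1+q_U}2+Y\Big\{\frac{1+q_U}2\,\mu_U\pm\frac{q_U-1}2\cdot\frac{a(s-j)t}2\Big\},
$$

which equals 1 when $U$ is empty. Since $ast\le1$, the moment of such a unit is at most $Q+\mathbb E(1+q_U^2)\mu_U^2$.

Under both the uniform law and the density $q_U^2/Q$, the coordinates of $V_U$ are independent with means in $[0,4t]$. Under either law, $a\le t$ and $ajt\le1$ give

$$
\mathbb E\mu_U^2\le\frac{a^2}4(j+9j^2t^2)\le\frac52jt^2.
$$

The moment is therefore at most $Q(1+5jt^2)\le\exp(9jt^2)$. All non-profile units together contribute at most $\exp(18c^2Lj)\le d^{j/12}$.

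Combined with Step 1, this verifies (8). In Lemma 1, $V_l$ collects column $l$ of $M_1$ and coordinate $l$ of every non-profile unit, while $W$ collects $W_0$ and the non-profile outcomes. Both mixtures are within $o(1)$ of the same law, and the second bound in (12) follows. ∎
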